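\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Nonstationary queues with two periods: Ergodicity and small divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider birth and death processes with intensities $\lambda_na(t)$ and $\mu_nb(t)$. Here $a,b$ are smooth, positive and periodic with periods $T_1,T_2$, and $\lambda_n,\mu_n$ are positive and bounded, with increments tending to zero. If $T_1/T_2$ is not a Liouville number, then at every load, the critical one included, the process is weakly ergodic and is either quasi-ergodic or null-ergodic. For every Liouville ratio we construct such a process which is neither quasi-ergodic nor null-ergodic. The main tool is a Harnack inequality in the phases, with a constant independent of the state space. It gives the same alternative for all irreducible chains with bounded rates under a sufficiently weak or sufficiently fast smooth Diophantine modulation.
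\end{abstract}

\section{Introduction.}

The study of convergence of a homogeneous irreducible Markov chain starts from an alternative: either its distribution tends to a steady state, or the probability of each state tends to zero. A chain with periodic intensities obeys the same alternative, because it is homogeneous when observed once per period. No such reduction is available for a queue whose arrivals and services follow cycles of incommensurate lengths.

Granovsky and Zeifman \cite{GZ} studied birth and death processes with intensities $\lambda_na(t)$, $\mu_nb(t)$, where $\lambda_n\to\lambda$, $\mu_n\to\mu$, and $a,b$ are asymptotically periodic with periods $T_1,T_2$ and means $a_m,b_m$. Using the logarithmic norm, they gave sufficient conditions for weak ergodicity and quasi-ergodicity when $\lambda a_m<\mu b_m$, and for null-ergodicity when $\lambda a_m>\mu b_m$. See also \cite{Z,ZL} for this method. Their results leave open whether these types exhaust the class, and whether the initial state is always forgotten.

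General theories do not answer these questions. The ergodic theory of chains in a stationary environment \cite{Co,Or} concerns almost every initial phase, not a given one. The estimates of Saloff-Coste and Z\'u\~niga \cite{SZ1,SZ2} rely on {\it $c$-stability}, which means that some solution stays within a constant factor of a fixed distribution. They point out that this property is hard to verify, and ask when it survives a time dependent perturbation \cite[Section 4]{SZ2}.

We show that, for smooth positive periodic $a$ and $b$, the answer depends on the arithmetic of $T_1/T_2$. If this ratio is not a Liouville number, every process of the class is weakly ergodic, and it either is null-ergodic or approaches a $c$-stable quasi-periodic regime. In the latter case we also bound the rate of convergence. The rates $\lambda_n,\mu_n$ need only be positive and bounded, with increments tending to zero. For every Liouville ratio, on the other hand, the alternative fails for some process of the class.

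The method is not confined to birth and death processes. For any irreducible chain with bounded rates, modulated weakly or rapidly by smooth functions with Diophantine frequencies, we obtain the alternative and, in the ergodic case, $c$-stability. The thresholds and the constant do not depend on the state space.

A Diophantine--Liouville contrast is known for homogeneous walks whose rates are quasi-periodic in {\it space} \cite{Sin,DFS}. There an explicit potential is available, which is not so here. We use instead a weighted estimate in Fourier space, in the manner of Combes and Thomas \cite{CT}, together with the separation of small divisors familiar from \cite{CW}. The weight is chosen nearly constant around each small divisor. The dissipation of a Markov operator then absorbs the commutator, and no Newton iteration is needed.

\section{Preliminaries.}

Let $\T^d=(\mathbb R/2\pi\Z)^d$ and $\omega\in\mathbb R^d$. Put $\theta_t=\theta+\omega t$ and $\partial=\omega\cdot\nabla$. For a function $f$ on $\T^d$, let $\bar f$ be its mean, $\hat f$ its Fourier transform and $\|f\|_r$ its $C^r$ norm. Smooth means $C^\infty$. For $k\in\Z^d$ put $|k|=\sum|k_i|$ and $\br k=1+|k|$. The vector $\omega$ is {\it Diophantine} if, for some $\gamma>0$ and some integer $\sigma\ge1$,
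\begin{equation}\label{dio}
|k\cdot\omega|\ge\gamma|k|^{-\sigma},\qquad k\in\Z^d\setminus\{0\}.
\end{equation}

We consider chains $X(t)$ on a finite or countable set $E$ with bounded intensity matrix $Q(\theta_t)$, where $Q(x,y;\theta)$ is the rate from $x$ to $y$. We call $\theta$ the {\it phase}. The distribution of $X(t)$ is ${\bf p}(t)$, and on vectors $\|\cdot\|$ is the $l_1$ norm. The first three notions below are those of \cite{GZ}.

\begin{definition}
At a given phase the chain is {\bf weakly ergodic} if $\|{\bf p}^{(1)}(t)-{\bf p}^{(2)}(t)\|\to0$; {\bf null-ergodic} if $p_x(t)\to0$ for all $x$; and {\bf quasi-ergodic} if $t^{-1}\int_0^t{\bf p}(u)\,du\to\tilde\pi$ in $l_1$ for some distribution $\tilde\pi$. Each property is required for all initial distributions.

A {\bf limiting regime} is an $l_1$-continuous family of distributions $\pi(\theta)$ such that $\|{\bf p}(t)-\pi(\theta_t)\|\to0$ for all phases and all initial distributions.
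\end{definition}

If the components of $\omega$ are rationally independent, a chain with a limiting regime is weakly ergodic and, by Weyl's theorem, quasi-ergodic with $\tilde\pi=\bar\pi$.

Our main object is the birth and death process (BDP) on $\{0,1,\ldots\}$ with
\begin{equation}\label{bdp}
\lambda_n(t)=\lambda_na(\theta_t),\qquad \mu_n(t)=\mu_nb(\theta_t),
\end{equation}
where $a,b$ are smooth and strictly positive, $\mu_0=0$, all other $\lambda_n,\mu_n$ are positive, and
\begin{equation}\label{slow}
\sup_n(\lambda_n+\mu_n)<\infty,\qquad |\lambda_{n+1}-\lambda_n|+|\mu_{n+1}-\mu_n|\to0 .
\end{equation}
For two periods we take $d=2$, $\theta=(\theta',\theta'')$, $a=a(\theta')$, $b=b(\theta'')$ and $\omega=(2\pi/T_1,2\pi/T_2)$. Then (\ref{dio}) says that $T_1/T_2$ is irrational and not a Liouville number. A rational ratio is covered by $d=1$.

\medskip\noindent{\bf Normal form.} After a change of the time unit, our chains will have the form
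\begin{equation}\label{nf}
Q(\theta)=P(\theta)-I,\qquad P(\theta)=\sum_{j=0}^J\alpha_j(\theta)P_j,\qquad \sum_j\alpha_j=1,
\end{equation}
with smooth $\alpha_j>0$ and substochastic matrices $P_j$. Thus the chain moves according to $P(\theta_t)$ at the rings of a unit Poisson clock. On functions of $(x,\theta)$ define
\[
Rf(\theta)=\int_0^\infty e^{-t}f(\theta_t)\,dt,\quad R_*f(\theta)=\int_0^\infty e^{-t}f(\theta_{-t})\,dt,\quad K=RP,\quad K_*=R_*P^T.
\]
If $\delta_y$ is the indicator of the state $y$, then $K^n\delta_y(x,\theta)$ is the probability of being at $y$ after $n$ rings. Conditioning on the rings also gives
\begin{equation}\label{green}
V^x_y(\theta):=\int_0^\infty \Pr\nolimits_{x,\theta_{-t}}(X(t)=y)\,dt=\sum_{m\ge0}K_*^m\delta_x(y,\theta).
\end{equation}

\medskip\noindent{\bf An energy inequality.} Let $Q$ be conservative and let $\pi(t)>0$ satisfy $\pi'\ge Q^T\pi$. Put $f_x=p_x/\pi_x$ and suppose $f(0)$ is bounded. By comparison, $0\le f(t)\le\sup f(0)$. Termwise differentiation gives
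\begin{equation}\label{energy}
\frac d{dt}\sum_x\pi_xf_x^2\le-\sum_{x\ne y}\pi_xQ(x,y)(f_x-f_y)^2 .
\end{equation}
This is legitimate, in integrated form, if $|\pi_x'|\le C\pi_x$ or if $\pi$ is itself a probability solution. It is the continuous time form of the estimate used in \cite{SZ1}.

\medskip\noindent{\bf Cones.} Put
\[
\cC_r(M)=\{f\in C^r(\T^d):\ \|f\|_r\le M\min f\}.
\]
This cone is closed under convergent sums and under $R$ and $R_*$. Multiplication by $\alpha_j$ changes $M$ by a bounded factor. If $0\ne f\in\cC_r(M)$, then $f>0$, and both $f/\bar f$ and $\bar f/f$ have $C^r$ norms bounded in terms of $M$. We fix
\[
s=2d\sigma,\qquad \beta=2\sigma+d+2,\qquad r=\beta+2s+d+1 .
\]

The rest of the paper is arranged as follows. Section 3 proves the Harnack inequality. Section 4 applies it to general chains and Section 5 to BDPs. Section 6 contains the Liouville counterexample. Section 7 lists some particular queues.

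\section{Harnack inequality}

\begin{theorem}\label{harnack}
Let $\omega$ be Diophantine and let $\alpha_j$ be as in (\ref{nf}). There are $\varepsilon>0$, $L_0$ and $M$, depending only on $\omega$ and the $\alpha_j$, with the following property. Let $P_j$ be substochastic matrices on any finite or countable set, and suppose that either

a) $P_iP_j\le e^\varepsilon P_jP_i$ entrywise for all $i,j$, or

b) $\omega$ is replaced by $L\omega$ with $L\ge L_0$.

\noindent Then $K^n\delta_y(x,\cdot)$ and $K_*^n\delta_y(x,\cdot)$ belong to $\cC_r(M)$ for all $n,x,y$. In particular, each of these functions varies by at most the factor $M$ over $\T^d$.
\end{theorem}

The proof is by induction on $n$. We first construct the weight. Put
\[
\zeta(k)=\frac{|k\cdot\omega|}{\sqrt{1+(k\cdot\omega)^2}} .
\]
Fix $k_0\ne0$, and let $N=|k_0|$ and $B=\{k:|k-k_0|\le N/4\}$. By (\ref{dio}), $\zeta\ge cN^{-\sigma}$ on $B$. Define
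\[
\vartheta(k)=\min\Big(1,\ \min_{k'\in B}\zeta(k')\br{k-k'}^s\Big).
\]
Then $\vartheta>0$, $\vartheta\le\zeta$ on $B$, and
\begin{equation}\label{temper}
\vartheta(k)\le\br{k-k'}^s\vartheta(k').
\end{equation}
Let $\ell(k)$ be the infimum of $\sum_{i\ge1}\vartheta(k^{(i)})^2$ over nearest neighbour paths $k^{(0)},k^{(1)},\ldots$ from $k_0$ to $k$. Joining $k$ to $k'$ by a shortest lattice path and using (\ref{temper}), we get
\begin{equation}\label{lip}
|\ell(k)-\ell(k')|\le|k-k'|\min\big(1,\ \br{k-k'}^{2s}\vartheta(k)\vartheta(k')\big).
\end{equation}

\begin{lemma}\label{path}
There are $c>0$ and $N_0$, depending only on $\gamma,\sigma,d$, such that $\ell\ge cN$ outside $B$ whenever $N\ge N_0$.
\end{lemma}

\pf Fix a small $\eta>0$ and call $k$ bad if $\vartheta(k)<\eta$. Say that $k'\in B$ has rank $i$ if $2^{-i-1}<\zeta(k')\le2^{-i}$. Each bad site lies in a ball of radius $2^{i/s}$ around a site of some rank $i$ with $(2\eta)^{-1}<2^i\le CN^\sigma$. Such a ball has at most $C2^{i/(2\sigma)}$ sites.

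By (\ref{dio}), sites of rank $i$ are at least $c2^{i/\sigma}$ apart. For small $\eta$ this exceeds four radii, so a path of $n$ steps meets at most $C(n2^{-i/\sigma}+1)$ balls of rank $i$. Summing over $i$, a self-avoiding path of $n$ steps contains at most $C(n\eta^{1/(2\sigma)}+N^{1/2})$ bad sites.

A path from $k_0$ which leaves $B$ has $n>N/4$. For small $\eta$ and large $N$, at least half of its steps therefore cost $\eta^2$ or more. \epf

The next statement gains one derivative. It uses neither a) nor b).

\begin{proposition}\label{gain}
For each $M$ there is $M_1$, depending only on $M,\gamma,\sigma,d$ and the $\alpha_j$, with the following property. If $K^m\delta_y(x,\cdot)$ and $K_*^m\delta_y(x,\cdot)$ lie in $\cC_r(M)$ for all $x,y$ and all $m<n$, then for $m=n$ they lie in $\cC_{r+1}(M_1)$.
\end{proposition}

\pf We treat $K$; the argument for $K_*$ is identical. Constants depend only on the listed quantities. Fix $y_0$ and put $u_m=K^m\delta_{y_0}$. Fix $x_0$ with $u_n(x_0,\cdot)\ne0$. Put $w_n=\delta_{x_0}$ and
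\[
w_m=P^TR_*w_{m+1}=P^TK_*^{n-m-1}\delta_{x_0},\qquad m<n.
\]
All the functions $u_m(x,\cdot)$ and $w_m(x,\cdot)$ with $m\le n$ lie in $\cC_r(CM)$. It suffices to prove, for all large $N=|k_0|$, that
\begin{equation}\label{goal}
|\hat u_n(x_0,k_0)|\le CN^{2\sigma-r-\beta}\,\bar u_n(x_0)=CN^{-r-d-2}\,\bar u_n(x_0).
\end{equation}

\medskip\noindent{\it Step 1: Markov operators.} Since $P^TR_*$ is the adjoint of $K$, the total mass of $u_mw_m$ does not depend on $m$. Write
\[
u_m(x,\theta)w_m(x,\theta)=\bar u_n(x_0)\,\nu_m(x)\rho_m(x,\theta),\qquad \bar\rho_m(x)=1.
\]
Then $\nu_m$ is a probability, $\nu_n=\delta_{x_0}$, $\rho_m\ge c$ and $\|\rho_m(x,\cdot)\|_r\le C$. At level $m$ we consider only states in the support of $\nu_m$.

The operator $T_mh=K(u_mh)/u_{m+1}$ is Markov, and its kernel carries the measure $\nu_{m+1}\rho_{m+1}$ to $\nu_m\rho_m$. It has the form
\begin{equation}\label{Tform}
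T_mh(x,\theta)=\sum_yq_m(x,y)\int_0^\infty e^{-t}\phi_{x,y,t}(\theta)\,h(y,\theta_t)\,dt,
\end{equation}
where $q_m(x,y)=\bar P(x,y)\bar u_m(y)/\bar u_{m+1}(x)$, $\phi\ge c$ and $\|\phi\|_r\le C$. Consequently
\begin{equation}\label{marg}
\sum_yq_m(x,y)\asymp1,\qquad \sum_x\nu_{m+1}(x)q_m(x,y)\asymp\nu_m(y).
\end{equation}
At level $m$ we use the two equivalent norms
\[
|h|^2=\sum_x\nu_m(x)\int|h(x,\theta)|^2d\theta,\qquad \|h\|^2=\sum_x\nu_m(x)\int\rho_m(x,\theta)|h(x,\theta)|^2d\theta,
\]
where $d\theta$ is normalized. Functions of $k$ act as Fourier multipliers.

Write $T=T_m$ and $\rho=\rho_{m+1}$. By (\ref{Tform}) and (\ref{marg}), the Fourier blocks $(k,k')$ of $T$ and of $\rho T$, as operators from $l_2(\nu_m)$ to $l_2(\nu_{m+1})$, have norms at most $C\br{k-k'}^{-r}$.

The difference $\|h\|^2-\|Th\|^2$ is the mean of the variance of $h$ under the kernel (\ref{Tform}). A variance is the least mean square deviation from a constant, and $\phi\ge c$. So at $(x,\theta)$ the variance is at least
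\[
c\sum_yq_m(x,y)\big(R(h h^*)-Rh\,(Rh)^*\big)(y,\theta),
\]
where $*$ denotes complex conjugation. The multiplier of $R$ is $(1-ik\cdot\omega)^{-1}$. Integrating and using (\ref{marg}), we obtain
\begin{equation}\label{diss}
\|Th\|^2\le\|h\|^2-c_1|\zeta h|^2 .
\end{equation}

\medskip\noindent{\it Step 2: conjugation.} Let $W(k)=(1+\kappa\ell(k))^{-\beta}$ with $0<\kappa\le1$. By (\ref{lip}),
\[
\Big|\frac{W(k)}{W(k')}-1\Big|\le\beta\kappa\br{k-k'}^{\beta+2s}\vartheta(k)\vartheta(k').
\]
Since $r-\beta-2s>d$, Schur's test gives $WTW^{-1}=T+\kappa\vartheta\Gamma\vartheta$ with an operator $\Gamma$ of norm at most $C$. By (\ref{temper}), $\vartheta\rho T\vartheta^{-1}$ also has norm at most $C$. Expanding the square, we find
\[
\|WTW^{-1}h\|^2-\|Th\|^2\le2\kappa|\vartheta\rho Th|\,|\Gamma\vartheta h|+C\kappa^2|\vartheta h|^2\le C_1\kappa|\vartheta h|^2 .
\]
Fix $\kappa=\min(1,c_1/(2C_1))$. We have
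\[
|\vartheta h|^2\le|\zeta h|^2+|1_{B^c}h|^2,\qquad |h|^2\le CN^{2\sigma}|\zeta h|^2+|1_{B^c}h|^2.
\]
Together with (\ref{diss}) these give
\begin{equation}\label{contr}
\|WTW^{-1}h\|\le(1-cN^{-2\sigma})\|h\|+C|1_{B^c}h| .
\end{equation}
By (\ref{lip}) and Lemma \ref{path}, $W(k)\ge\br{k-k_0}^{-\beta}$ everywhere, and $W\le CN^{-\beta}$ outside $B$.

\medskip\noindent{\it Step 3: high frequencies.} Let $\Pi$ be the projection on $|k|>N/4$, and put $z_m=\Pi u_m/u_m$. Then $z_0=0$, $|z_m|\le CN^{-r}$, and
\[
z_{m+1}=T_mz_m+f_m,\qquad f_m=F_m/u_{m+1},\qquad F_m=\Pi u_{m+1}-K\Pi u_m .
\]
The $L^2$ norm of $F_m(x,\cdot)$ is at most $CN^{-r}\bar u_{m+1}(x)$.

At frequencies $|k|>N/2$, the function $F_m$ agrees with $K(1-\Pi)u_m$. As the $\alpha_j$ are smooth, this part has norm at most $CN^{-2r}\bar u_{m+1}(x)$. The rest of $F_m$ reaches $B$ only through the Fourier coefficients of $\bar u_{m+1}/u_{m+1}$ with $|k|\ge N/4$, whose absolute values sum to $O(N^{d-r})$. Hence
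\[
|f_m|\le CN^{-r},\qquad |1_Bf_m|\le CN^{d-2r},\qquad |Wf_m|\le CN^{-r-\beta}.
\]

Put $h_m=Wz_m$. Then $|1_{B^c}h_m|\le CN^{-r-\beta}$, and (\ref{contr}) yields
\[
\|h_{m+1}\|\le(1-cN^{-2\sigma})\|h_m\|+CN^{-r-\beta}.
\]
Thus $|h_n|\le CN^{2\sigma-r-\beta}$. Finally, $\Pi u_n=u_nz_n$ and $\nu_n=\delta_{x_0}$, so
\[
|\hat u_n(x_0,k_0)|\le C\bar u_n(x_0)\sum_k\br{k-k_0}^{\beta-r}|\hat h_n(x_0,k)|\le C\bar u_n(x_0)|h_n| .
\]
This is (\ref{goal}). \epf

To close the induction we compare with commuting matrices. Put $A_j(\theta,t)=\int_0^t\alpha_j(\theta_u)\,du$. For ${\bf n}=(n_0,\ldots,n_J)$ with sum $n$, let
\[
\cR_{\bf n}f(\theta)=\int_0^\infty e^{-t}\prod_j\frac{A_j(\theta,t)^{n_j}}{n_j!}\,f(\theta_t)\,dt .
\]
This is the sum of $R\alpha_{j_1}R\cdots\alpha_{j_n}Rf$ over all words in which each letter $j$ occurs $n_j$ times.

\begin{lemma}\label{comm}
(i) There is $M_0\ge1$ such that $\cR_{\bf n}1\in\cC_{r+1}(M_0)$ for all ${\bf n}$.

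(ii) Given $M'$ and $\eta>0$, the following holds for all large $n$. For each $f\in\cC_r(M')$ there is a constant $c_f\ge0$ with $|\cR_{\bf n}f-c_f\cR_{\bf n}1|\le\eta c_f\cR_{\bf n}1$ on $\T^d$.
\end{lemma}

\pf By (\ref{dio}), $\alpha_j-\bar\alpha_j=\partial\chi_j$ with $\chi_j$ smooth. So $A_j=\bar\alpha_jt+\chi_j(\theta_t)-\chi_j(\theta)$. Up to a factor depending only on ${\bf n}$,
\[
\cR_{\bf n}f(\theta)={\sf E}\,e^{\Phi(\theta,\tau)}f(\theta_\tau),\qquad \Phi(\theta,t)=\sum_jn_j\log\frac{A_j(\theta,t)}{\bar\alpha_jt},
\]
where $\tau$ has the Gamma$(n+1)$ distribution.

Since $\alpha_j>0$, we have $\|\Phi(\cdot,\tau)\|_{r+1}\le CY$, where $Y=n/(1+\tau)\le n$. For $e\le y\le n$,
\[
\Pr(Y>y)\le (n/y)^n/n!\le(e/y)^y.
\]
Thus every exponential moment of $Y$ is bounded uniformly in $n$. This bounds $\|{\sf E}e^\Phi\|_{r+1}$ from above, and Jensen's inequality bounds ${\sf E}e^\Phi$ from below. This proves (i).

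For (ii), assume $\min f=1$ and put $\psi=\sum_jn_j\chi_j/(n\bar\alpha_j)$. As $n\to\infty$ we have $\tau/n\to1$ in probability. Hence $\Phi(\theta,\tau)-\psi(\theta_\tau)+\psi(\theta)\to0$ in probability, uniformly in $\theta$ and ${\bf n}$. The law of $\omega\tau$ on $\T^d$ has Fourier coefficients $(1-ik\cdot\omega)^{-n-1}$, so it tends to the uniform law. The functions $e^\psi f$ are bounded and equicontinuous. Therefore, uniformly,
\[
{\sf E}\,e^\Phi f(\theta_\tau)=e^{-\psi(\theta)}\,\overline{e^\psi f}+o(1).
\]
Divide by the same relation for $f=1$. \epf

\noindent{\bf Proof of Theorem \ref{harnack}.} Put $M=2M_0+2$ and take $M_1$ from Proposition \ref{gain}. The same $M_1$ serves for $L\omega$ with $L\ge1$. Let $\eta\le1/2$ be a small number, fixed below in terms of $M_0$ and $M_1$.

The assertion is trivial for $n=0$. Assume it for all smaller indices, and let $u=K^n\delta_y(x,\cdot)\ne0$. We claim that
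\begin{equation}\label{near}
|u-u^0|\le\eta u^0\quad\mbox{for some }u^0\in\cC_{r+1}(M_0).
\end{equation}

In case b), $u=Rf$ with $f\in\cC_r(CM)$. The multiplier of $R$ is now $(1-iLk\cdot\omega)^{-1}$, so $u^0=\bar f$ works if $L_0$ is large.

In case a), choose a length $n_*$ for which Lemma \ref{comm}(ii) holds with $CM$ and $\eta/3$. Then choose $\varepsilon$ with $e^{\varepsilon n_*^2}\le1+\eta/3$. Reordering a product of at most $n_*$ matrices $P_j$ changes each entry by at most the factor $e^{\varepsilon n_*^2}$. So for $m\le n_*$ the operator $(RP)^mR$, on nonnegative functions, is within this factor of
\[
\sum_{n_0+\cdots+n_J=m}P_0^{n_0}\cdots P_J^{n_J}\,\cR_{\bf n}.
\]
If $n\le n_*$, use $K^n\delta_y=(RP)^nR\delta_y$. If $n>n_*$, use $K^n\delta_y=(RP)^{n_*}Rf$, where $f=PK^{n-n_*-1}\delta_y$ has components in $\cC_r(CM)$. In both cases Lemma \ref{comm} gives (\ref{near}), with $u^0$ a nonnegative combination of the functions $\cR_{\bf n}1$.

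Normalize so that $\min u^0=1$. Then $1/2\le\min u\le2$, and $\|u\|_{r+1}\le2M_1$ by Proposition \ref{gain}. Interpolation between $C^0$ and $C^{r+1}$ gives
\[
\|u-u^0\|_r\le C(\eta M_0)^{1/(r+1)}(2M_1+M_0)^{r/(r+1)}.
\]
We fix $\eta$ so that the right side is at most $1$. Then $\|u\|_r\le M_0+1\le M\min u$.

Condition a) is preserved by transposition. The same argument therefore applies to $K_*$, if the constants are chosen for both $\omega$ and $-\omega$. \epf

\section{Weakly or rapidly modulated chains}

Let $Q_1,\ldots,Q_J$ be conservative intensity matrices on a finite or countable set. Assume that their exit rates are at most $\Lambda$ and that $Q_\Sigma=\sum_jQ_j$ is irreducible. Let $a_j>0$ be smooth and $\omega$ Diophantine. Consider the chain with intensity matrix
\begin{equation}\label{gen}
\sum_{j=1}^J\big(1-\eta+\eta\,a_j(\theta+L\omega t)\big)Q_j,\qquad 0\le\eta\le1 .
\end{equation}
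In this section $\theta_t=\theta+L\omega t$.

\begin{theorem}\label{general}
There are positive $\eta_0,L_0,M,c$, depending only on $\omega$, $\Lambda$ and the $a_j$, such that the following holds if either $L=1$ and $\eta\le\eta_0$, or $L\ge L_0$.

(i) For a fixed initial state, the laws of the entire sequence of visited states at any two phases are equivalent, with density between $M^{-1}$ and $M$.

(ii) Either the chain is null-ergodic at every phase, or it has a limiting regime $\pi$.

(iii) In the latter case $M^{-1}\le\pi_x(\theta)/\tilde\pi_x\le M$ for all $x,\theta$. If $X(0)=x$, then
\[
\|{\bf p}(t)-\pi(\theta_t)\|^2\le\frac M{\tilde\pi_x}e^{-cgt},\qquad
g=\inf_f\frac{\sum_{y\ne z}\tilde\pi_yQ_\Sigma(y,z)(f_y-f_z)^2}{{\rm Var}_{\tilde\pi}f}\ge0,
\]
where the infimum is over bounded nonconstant $f$.
\end{theorem}

\pf Take $S>\max\sum_ja_j$. Put $\alpha_j=a_j/S$ for $j\ge1$, $\alpha_0=1-\sum_{j\ge1}\alpha_j$, $Q_0=0$, and
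\[
P_j=I+\frac{(1-\eta)Q_\Sigma+\eta SQ_j}{2\Lambda(J+S)} .
\]
This gives (\ref{nf}) after a fixed change of the time unit. For small $\eta$ we have $P_i\le e^{\varepsilon/2}P_j$ entrywise for all $i,j$, which implies condition a). So Theorem \ref{harnack} applies in both regimes.

(i) Lift the $P_j$ to the countable set of finite paths, so that a step appends the new state. The inequalities $P_i\le e^{\varepsilon/2}P_j$ are preserved. Theorem \ref{harnack} then compares the probabilities of each cylinder event at two phases, and (i) follows.

(ii) Fix a state $o$. For $1/2\le z<1$ put $V=\sum_mz^mK_*^m\delta_o$. Its components lie in $\cC_r(M)$, and
\[
(1+\partial)V=\delta_o+zP^TV.
\]
Average this equation and use irreducibility. It shows that, for each $y$, the ratio $\bar V_y/\bar V_o$ is bounded above and away from zero, uniformly in $z$. Along a sequence $z\to1$, the functions $V_y/\bar V_o$ therefore converge in $C^1$ to positive functions $\pi_y\in\cC_1(M)$. By Fatou's lemma, $\partial\pi\ge Q^T\pi$.

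Let $X(0)$ be deterministic and put $f_y=p_y(t)/\pi_y(\theta_t)$. By (\ref{energy}), $(f_y-f_{y'})^2$ is integrable in $t$ whenever $Q_\Sigma(y,y')>0$. Each $f_y$ is bounded and Lipschitz in $t$. Hence $f_y-f_o\to0$ for all $y$.

Suppose $\sum_y\bar\pi_y=\infty$. Then the identity $\sum_y\pi_yf_y=1$, restricted to large finite sets, forces $f_o\to0$. So the chain is null-ergodic at every phase.

Suppose $\sum_y\bar\pi_y<\infty$. The continuous nonnegative function $\partial\pi-Q^T\pi$ has total integral zero, so it vanishes. Then $\sum_y\pi_y(\theta)$ is continuous and constant along the flow, hence constant. Normalize it to $1$. Dominated convergence gives $f_o\to1$ and $\sum_y\pi_y|f_y-1|\to0$. General initial distributions follow by linearity.

(iii) The first bound holds because $\pi_y\in\cC_1(M)$. Put $\Psi=\sum_y\pi_y(f_y-1)^2$. By that bound and (\ref{energy}), $\Psi'\le-cg\Psi$. Finally, $\|{\bf p}-\pi\|^2\le\Psi$ and $\Psi(0)\le M/\tilde\pi_x$. \epf

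\section{Quasi-ergodic and null-ergodic BDPs}

For the processes (\ref{bdp}) there is no restriction on the amplitude or the speed of the modulation, or on the load.

\begin{theorem}\label{main}
Let $X$ be a BDP satisfying (\ref{bdp}) and (\ref{slow}), with $a,b$ smooth and positive and $\omega$ Diophantine. Then:

(i) $X$ is weakly ergodic at every phase.

(ii) Either $X$ is null-ergodic at every phase, or it has a limiting regime $\pi$ and is quasi-ergodic at every phase.

(iii) In the latter case there are $C,c>0$, depending on the process, such that $C^{-1}\le\pi_n(\theta)/\tilde\pi_n\le C$ for all $n,\theta$. Moreover, if $X(0)=x$, then for every phase, every $t\ge0$ and every $N\ge1$,
\[
\|{\bf p}(t)-\pi(\theta_t)\|^2\le\frac C{\tilde\pi_x^2}\Big(e^{-ct/B_N}+\sum_{n>N}\tilde\pi_n\Big),\qquad
B_N=\max_{1\le k\le N}\ \sum_{n=k}^N\tilde\pi_n\sum_{i<k}\frac1{\lambda_i\tilde\pi_i}.
\]
In particular, the convergence is exponential if $\sup_NB_N<\infty$.
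\end{theorem}

We pass to tail sums, as in the triangular transformation of \cite{Z,GZ}. The functions $G_n=\Pr(X(t)\ge n)$ satisfy $G_0=1$ and
\[
G_n'=\lambda_{n-1}a\,(G_{n-1}-G_n)+\mu_nb\,(G_{n+1}-G_n).
\]
Let $Z$ be the BDP absorbed at $0$, with birth rates $\mu_nb$ and death rates $\lambda_{n-1}a$, driven by the reversed flow. The last equation gives Siegmund's duality \cite{Sie} in the form
\begin{equation}\label{dual}
\Pr\nolimits_{x,\theta}(X(t)\ge n)=\Pr\nolimits_{n,\theta_t}(Z(t)\le x).
\end{equation}

Let $Y$ denote either $X$ or $Z$. Define an auxiliary process $Y^\sharp$ on $\Z$ as follows. At $n\ge n_0$ it has the jump rates of $Y$. At $n<n_0$ it has the jump rates of $Y$ at $n_0$. On $\{n\le n_0\}$ it is also killed at a small constant rate.

\begin{lemma}\label{aux}
If $n_0\ge2$ is large and the killing rate is small, then $Y^\sharp$ satisfies condition a) of Theorem \ref{harnack}. Moreover, one of the following holds:

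(R) $Y$ hits $n_0$ almost surely, from every $n>n_0$ and at every phase;

(T) $\sup_\theta\Pr_{n,\theta}(Y\mbox{ hits }n_0)\to0$ as $n\to\infty$.
\end{lemma}

\pf First ignore the killing. In (\ref{nf}) take $P_0=I$. Let $P_1$ move up with probability $u_n$ and $P_2$ move down with probability $v_n$, each staying put otherwise. Here $u_n,v_n\le1/2$ are the birth and death coefficients divided by a fixed constant. The $\alpha_j$ and the time unit do not depend on $n_0$. The nonzero entries of $P_1P_2$ and $P_2P_1$ are
\[
\begin{array}{lll}
(n,n+1):&u_n(1-v_{n+1}),&u_n(1-v_n);\\
(n,n-1):&v_n(1-u_n),&v_n(1-u_{n-1});\\
(n,n):&(1-u_n)(1-v_n)+u_nv_{n+1},\ &(1-u_n)(1-v_n)+u_{n-1}v_n.
\end{array}
\]
By (\ref{slow}), their ratios tend to $1$ uniformly as $n_0\to\infty$. Killing subtracts a small $\varepsilon'$ from the diagonal entries of all $P_j$ at $n\le n_0$, and these entries are at least $1/2$. So a) holds.

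Let $\kappa_n(\theta)$ be the probability that $Y^\sharp$ is ever killed. It equals $\varepsilon'\sum_mK^m1_{\{\cdot\le n_0\}}(n,\theta)$, so $\kappa_n\in\cC_r(M)$.

Suppose (R) fails. Then for some starting point $Y^\sharp$ avoids $n_0$ with positive probability. On this event it survives. It also tends to $+\infty$, since each visit to a fixed state gives a chance, bounded below, of reaching $n_0$. By L\'evy's zero--one law, $\kappa$ tends to zero along almost every such path. The path visits every large $n$, so $\min_\theta\kappa_n\to0$. By Theorem \ref{harnack}, $\max_\theta\kappa_n\to0$. Since $\min_\theta\kappa_{n_0}>0$, (T) follows. \epf

The Green functions (\ref{green}) of $Y^\sharp$ satisfy $\bar V_n^x\le C_n$ uniformly in $x$, since each visit to $n$ gives a chance, bounded below, of being killed. Hence $V_n^x\in\cC_r(M)$.

\medskip\noindent{\bf Proof of Theorem \ref{main}.} (ii) Suppose $Z$ is of type (R). Then it is absorbed almost surely. The continuous functions $\theta\mapsto\Pr_{n,\theta}(Z(t)=0)$ increase to $1$, uniformly by Dini's theorem. By (\ref{dual}), $X$ is null-ergodic at every phase.

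Suppose $Z$ is of type (T). Its absorption probability $G_n^*(\theta)$ tends to zero uniformly as $n\to\infty$. By a large time, $Z$ has hit $0$ or a given high level $l$ with probability uniformly close to $1$. From $l$ it returns to $[0,x]$ with probability at most $C_x\sup G_l^*$. Hence $\Pr_{n,\theta}(Z(t)\le x)\to G_n^*(\theta)$ uniformly in $\theta$.

By (\ref{dual}), $\pi_n=G_n^*-G_{n+1}^*$ is a limiting regime, and the convergence is uniform in the phase. Being a limit of solutions started in the remote past, $\pi(\theta_t)$ is a solution. So $\pi_n>0$ by irreducibility.

(iii) Let $V=V^{n_0}$ be the Green function of $X^\sharp$. For $n>n_0$, put
\[
H_n(\theta,t)=\lambda_{n_0}a(\theta_{-t})\Pr\nolimits_{n_0+1,\theta_{-t}}\big(X>n_0\mbox{ on }[0,t],\ X(t)=n\big).
\]
Decomposition at the last exit from $n_0$ gives
\[
V_n(\theta)=\int_0^\infty V_{n_0}(\theta_{-t})H_n(\theta,t)\,dt,\qquad
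\pi_n(\theta)=\int_0^\infty\pi_{n_0}(\theta_{-t})H_n(\theta,t)\,dt .
\]
The first identity shows that $H_n(\theta,\cdot)$ is integrable. The second then follows from its finite time version by dominated convergence.

Both $V_{n_0}$ and $\pi_{n_0}$ are continuous and positive. Thus $\pi_n(\theta)\asymp V_n(\theta)\asymp\bar V_n$, uniformly in $n>n_0$ and $\theta$. The finitely many remaining $\pi_n$ are continuous and positive. This proves the first bound.

Let $f=p/\pi$, so that $0\le f\le C/\tilde\pi_x$. The discrete Hardy inequality \cite{Mi} states that
\[
\sum_{n=1}^N\tilde\pi_n(f_n-f_0)^2\le4B_N\sum_{n<N}\lambda_n\tilde\pi_n(f_{n+1}-f_n)^2 .
\]
For $\Psi=\sum\pi_n(f_n-1)^2\le\sum\pi_n(f_n-f_0)^2$, this and (\ref{energy}) give
\[
\Psi\le-CB_N\Psi'+C\tilde\pi_x^{-2}\sum_{n>N}\tilde\pi_n.
\]
Integration proves the second bound.

(i) Run two copies $X<X'$ independently until they meet. They cannot cross, and it suffices to show that they meet almost surely. If $X$ is of type (R), the upper copy hits $0$, and we are done.

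Let $X$ be of type (T). Then $X(t)\to\infty$ almost surely, so $Z$ is of type (R) by the proof of (ii). Thus $Z^\sharp$, started from $x$, visits each $n\in(n_0,x]$ almost surely. Its rates are bounded, so its Green function satisfies $\bar V_n^x\ge c$, with $c$ independent of $n$ and $x$. Hence $V_n^x\ge c/M$ at every phase.

Let $x\to\infty$ along a subsequence. We get $C^1$ limits $D_n(\theta)\ge0$ such that, for $n>n_0$,
\[
D_n\ge c/M,\qquad -\partial D_n=\mu_{n-1}bD_{n-1}+\lambda_naD_{n+1}-(\mu_nb+\lambda_{n-1}a)D_n .
\]
These are phase dependent analogues of the weights in \cite{GZ}. The right side telescopes when summed over $n$. It follows that
\[
\sum_{X(t)<n\le X'(t)}D_n(\theta_t),
\]
started at any time $t_0$ and stopped when $X\le n_0$ or $X=X'$, is a nonnegative local martingale. So it converges almost surely.

If it were never stopped, it would have infinitely many jumps of size at least $c/M$. Therefore, almost surely, either the copies meet or $X$ visits $[0,n_0]$ after $t_0$. The probability of the latter event tends to zero as $t_0\to\infty$. \epf

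\begin{remark}
Statements (i) and (ii) persist if integrable functions $a_2(t),b_2(t)$ are added to $a,b$, keeping them nonnegative. Indeed, after time $t_0$ the transition operators change in norm by at most $C\int_{t_0}^\infty(|a_2|+|b_2|)\,dt$. We make no claim for perturbations which merely tend to zero.
\end{remark}

\section{BDPs which are neither quasi-ergodic nor null-ergodic}

\begin{theorem}\label{liou}
Let $T_1/T_2$ be a Liouville number. There are smooth positive functions $a,b$ with periods $T_1,T_2$ and mean $1$, and rates $\lambda_n\equiv1$, $\mu_n\to1$, with the following properties. The BDP (\ref{bdp}) is not quasi-ergodic at any phase. For a dense $G_\delta$ set of phases it is not null-ergodic either.
\end{theorem}

\begin{corollary}
Fix $T_1,T_2$. Every BDP (\ref{bdp}), (\ref{slow}) with smooth positive $a,b$ of periods $T_1,T_2$ is quasi-ergodic or null-ergodic if and only if $T_1/T_2$ is not a Liouville number.
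\end{corollary}

We use rates which alternate with the parity of $n$, as does the example in \cite[Section 4.2]{SZ2}. We also use successive rational approximations, as in \cite{AK,DFS}. It is convenient to change the sign of $\omega$, so that in this section $Z$ is driven by $\theta_t$ and $X$ by $\theta_{-t}$.

Suppose $a,b$ have mean $1$ and values in $[1/2,3/2]$. For $1<m\le2$ put
\[
y=(2a+2mb-\partial)^{-1}b,\qquad 2\kappa^2=\frac{m-1}{\overline{by}},\qquad F=mb-a-2\kappa^2by .
\]
Here $(g-\partial)^{-1}f(\theta)=\int_0^\infty f(\theta_t)\exp(-\int_0^tg(\theta_u)du)\,dt$. Then $\bar F=0$, and $\kappa>0$ tends to zero as $m\to1$.

For $m$ close to $1$, let $Y$ be the walk on $\Z$ with birth rates $(m+\kappa(-1)^n)b$ and death rate $a$. Applying the generator shows that
\begin{equation}\label{mart}
Y(t)+\kappa(-1)^{Y(t)}y(\theta_t)-\int_0^tF(\theta_u)\,du
\end{equation}
is a martingale. Its jumps and its jump rate are bounded. The next lemma makes the drift keep its sign, on average, for very long times.

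\begin{lemma}\label{drift}
One can choose smooth $a,b$ as above and vectors $k_i\in\Z^2$ with $|k_i|\to\infty$, such that the following holds. For each $m$ there are $\psi_i$ and positive $v_i\to0$ for which, when $i$ is large,
\[
\pm\int_{t'}^tF(\theta_u)\,du\ge v_i(t-t')-v_i^{-1},\qquad 0\le t'\le t\le v_i^{-i},
\]
on the set $U_i^\pm=\{\theta:\pm\cos(k_i\cdot\theta+\psi_i)>1/2\}$.
\end{lemma}

\pf Choose coprime positive $p_i,q_i$, $i\ge3$, such that $k_i=(p_i,-q_i)$ satisfies $|k_i\cdot\omega|\le q_i^{-6i^2}$. Put $\varepsilon_i=q_i^{-i}$ and
\[
a=1+\sum_i\varepsilon_i\cos p_i\theta',\qquad b=1+\sum_i\varepsilon_i\cos q_i\theta''.
\]
Each $q_i$ is taken large in terms of its predecessors, as required below. In particular $\sum\varepsilon_i\le1/2$ and $\sum_{l>i}\varepsilon_l\le\varepsilon_i^3$. The functions $a,b$ are smooth.

Fix $i$ and drop it from the notation. Let $a_0,b_0$ be the partial sums preceding the $i$-th term. Put
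\[
g=2a_0+2mb_0,\quad \cG_\eta=(g-{\rm i}\eta-\partial)^{-1},\quad \nu=q\omega_2,\quad \xi=k\cdot\omega.
\]
The error terms below may depend on $a_0,b_0$, but are uniform in $q$ and $m$. For real $\eta$, the operators $\cG_\eta$ are uniformly bounded on bounded analytic functions in a fixed complex strip where ${\rm Re}\,g\ge1$.

Expand $by$ to second order in $\varepsilon$. The uniform error, including all later terms of $a$ and $b$, is $O(\varepsilon^3)$. Each term has the form $e^{{\rm i}l\cdot\theta}A_l(\theta)$, with $l\in p\Z\times q\Z$ and $A_l$ bounded and analytic in the strip.

Let $[f]$ denote the projection of $f$ on the frequencies in $\Z k$. Distinct points of $p\Z\times q\Z$ are at least $cq$ apart. Hence
\[
[by]-\overline{by}=\tfrac12\varepsilon^2\,{\rm Re}\big(\bar Ae^{{\rm i}k\cdot\theta}\big)+O(\varepsilon^3+e^{-cq}).
\]
Here $\bar A$ is the mean of $A$, and $e^{{\rm i}k\cdot\theta}A$ is the mixed derivative of $by$ in the directions $e^{{\rm i}p\theta'}$ for $a$ and $e^{-{\rm i}q\theta''}$ for $b$. With $y_0=\cG_0b_0$, differentiation of the equation for $y$ gives
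\[
A=y_a-2b_0\cG_\xi(y_b+my_a),\qquad y_a=-2\cG_{\nu+\xi}y_0,\qquad y_b=\cG_{-\nu}(1-2my_0).
\]

Let $z=(g+\partial)^{-1}b_0$. Then $\bar A$ is the mean of $(1-2mz)y_a-2zy_b$, up to $O(|\xi|)$. For a fixed smooth real $f$ we have ${\rm Re}\,\cG_\eta f=\eta^{-2}(g-\partial)f+O(|\eta|^{-3})$. Therefore
\[
{\rm Re}\,\bar A=-2\nu^{-2}\,\overline{(1-2mz)b_0+2za_0}+O(q^{-3}).
\]
Both $z$ and $1-2mz=(g+\partial)^{-1}(2a_0)$ are bounded below by an absolute positive constant. So for large $q$ we have $cq^{-2}\le|\bar A|\le C$, with $c,C$ independent of $i$.

Since $\varepsilon\le q^{-3}$, for large $q$ this gives, with a suitable $\psi$,
\[
\big|[F]-4v\cos(k\cdot\theta+\psi)\big|\le v,\qquad v:=\kappa^2\varepsilon^2|\bar A|/4 .
\]
Thus $\pm[F]\ge v$ on $U^\pm$. For fixed $m$ and large $i$ we have $q^{-3i}\le v\le q^{-i}$.

The flow with frequency $(\omega_1,p\omega_1/q)$ has period $qT_1$, and the mean of $F$ over its orbit through $\theta$ is $[F](\theta)$. Since $F$ is Lipschitz, for $t\le v^{-i}$ and large $i$ we get
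\[
\Big|\int_{t'}^tF(\theta_u)\,du-(t-t')[F](\theta)\Big|\le C(q+|\xi|t^2)\le C(q+1)\le v^{-1}.
\]
This proves the lemma. \epf

From now on $a,b$ are fixed and $\lambda_n\equiv1$. For a sequence $\mu$ with $1/2\le\mu_n\le3/2$, $n\ge1$, let $e_\mu(\theta)$ be the probability that $Z$, started from $1$, is never absorbed. By monotone coupling, $e_\mu$ increases with $\mu$.

In a region where $\mu_n=1+\delta$, the process $(1+\delta)^{-Z(t)}\exp(-\delta\int_0^t(a-b)\,du)$ is a martingale. The integral is bounded, since $a$ and $b$ are periodic with mean $1$. So
\begin{equation}\label{barrier}
\Pr(Z\mbox{ descends by $l$ levels before leaving the region})\le C(1+\delta)^{-l}.
\end{equation}
If $\mu_n=1+\delta$ for all large $n$, this shows that $e_\mu$ is positive. It also shows that $e_\mu$ is the uniform limit of the probabilities of reaching a high level before $0$. So $e_\mu$ is continuous.

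\begin{lemma}\label{step}
Let $\mu_n=1+\delta$ for $n\ge n_1$, and let $0<\delta'<\delta\le1/2$. For all large $i$ there are $L=L_i\to\infty$ and a sequence $\mu'\le\mu$ such that:

a) $\mu_n'=\mu_n$ for $n\le L$, $|\mu_n'-1|\le\delta'$ for $n>L$, and $\mu_n'=1+\delta'$ for all large $n$;

b) as $i\to\infty$, $e_{\mu'}=o(1)$ uniformly on $U_i^-$, and $e_{\mu'}\ge e_\mu-o(1)$ uniformly on $U_i^+$.
\end{lemma}

\pf Fix $m$ with $m+\kappa\le1+\delta'$. Let $v=v_i$, and let $L$ be the least integer with $(1+\delta)^{-L}\le v^4$. From any state in $[1,L]$, the process descends directly to $0$ within time $L$ with probability at least $c^L\ge v^h$, where $h$ does not depend on $i$. Put
\[
t_1=v^{-3},\quad t_2=v^{-h-4},\quad H=\lceil v^{-h-5}\rceil,\quad t_3=v^{-h-7}.
\]
Let $\mu_n'=m+\kappa(-1)^n$ for $L<n<L+H$, and $\mu_n'=1+\delta'$ for $n\ge L+H$. Denote the new process by $Z'$. For large $i$, Lemma \ref{drift} applies up to time $t_2+t_3$.

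Let $\theta\in U_i^-$. Up to time $t_2$ the process makes $O(t_2)$ jumps on average, so it reaches $L+H$ with probability $O(v)$. Below that level, its excursions above $L$ are those of $Y$.

An excursion of duration $t_1$ requires the martingale (\ref{mart}) to rise by $vt_1/2$. By Bernstein's inequality this has probability at most $e^{-c/v}$. So with probability $1-o(1)$, every subinterval of $[0,t_2]$ of length $t_1$ contains a visit to $[0,L]$. This gives $\lfloor t_2/(2t_1)\rfloor$ successive attempts at absorption, each succeeding with conditional probability at least $v^h$. Hence $e_{\mu'}(\theta)=o(1)$.

Let $\theta\in U_i^+$. The processes $Z$ and $Z'$ agree until they hit $\{0,L\}$, which happens by time $t_2$ with probability $1-o(1)$. So $Z'$ hits $L$ at a time $\tau\le t_2$ with probability at least $e_\mu(\theta)-o(1)$.

Start $Y$ from $L$ at time $\tau$. Since $\mu_n'\ge m+\kappa(-1)^n$ for $n\ge n_1$, we can keep $Z'\ge Y$ until $Z'$ hits $n_1$. During $[\tau,\tau+t_1]$ there are $O(t_1)$ visits to $L$ on average. By (\ref{barrier}), $Z'$ hits $n_1$ in this period with probability $O(t_1v^4)=O(v)$.

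Apply Doob's inequality to (\ref{mart}) on dyadic time blocks. It shows that, with probability $1-O(v)$,
\[
Y(\tau+t)\ge L+vt/3,\qquad t_1\le t\le t_3.
\]
Thus, outside an event of probability $O(v)$, the process $Z'$ reaches $2L+H$ without returning to $n_1$. By (\ref{barrier}) with $\delta'$, it then returns to $L+H$ with probability $o(1)$. \epf

\noindent{\bf Proof of Theorem \ref{liou}.} The sets $U_i^\pm$ have measure $1/3$ and become equidistributed as $i\to\infty$. Since $e_\mu$ is continuous and $e_{\mu'}\le e_\mu$, Lemma \ref{step} gives
\[
\max e_{\mu'}\ge\max e_\mu-o(1),\qquad \bar e_{\mu'}\le\tfrac23\bar e_\mu+o(1).
\]
Start from $\mu_n\equiv3/2$ and iterate with $\delta=2^{-l}$, $l=1,2,\ldots$, taking $i$ large at each step. We get decreasing sequences $\mu^{(l)}$ and decreasing continuous functions $e_l$, with $\max e_l\ge c>0$ and $\bar e_l\to0$. The sequences stabilize coordinatewise to a sequence $\mu$ with $\mu_n\to1$.

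Clearly $e_\mu\le\inf_le_l$. Conversely, $\mu^{(l)}$ agrees with $\mu$ up to a level tending to infinity, and $e_l$ is at most the probability of reaching that level. So $e_\mu=\inf_le_l$. Hence $\bar e_\mu=0$, while by compactness $e_\mu(\theta^*)\ge c$ for some $\theta^*$.

The continuous functions $S_t(\theta)=\Pr_{1,\theta}(Z(t)>0)$ decrease to $e_\mu$. If $X(0)=0$, then $p_0(t)=S_t(\theta_{-t})$ by (\ref{dual}). By Weyl's theorem, at every phase,
\[
\limsup_{t\to\infty}\frac1t\int_0^tp_0(u)\,du\le\inf_u\bar S_u=0.
\]
Since $p_0(t+1)\ge c_np_n(t)$, the time average of each $p_n$ tends to zero. So $X$ is not quasi-ergodic.

Finally, for each $n$ the set $\{\theta:S_t(\theta_{-t})>c/2\mbox{ for some }t>n\}$ is open. It contains the dense half-orbit $\{\theta^*+\omega t:t>n\}$. On the intersection of these sets, $\limsup p_0(t)\ge c/2$. \epf

\section{Particular queues}

\noindent{\bf A multiserver queue with discouragements.} Let $\mu_n=\min(n,S)$, and let a customer who finds $n$ others join the queue with probability $\lambda_n>0$. If $\lambda_n$ is monotone, then (\ref{slow}) holds. So Theorem \ref{main} applies for smooth positive $a,b$ whose period ratio is not a Liouville number. This includes the $M_t/M_t/S$ queue and the discouragement model of \cite{GZ}. It also includes the critical case $\lambda_n\to Sb_m/a_m$, however slow the convergence.

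\medskip\noindent{\bf Queueing networks.} Consider an irreducible Markovian network with finitely many servers and a fixed, possibly state dependent, routing and scheduling rule. Let each $Q_j$ describe one arrival stream or one server, modulated as in (\ref{gen}). Theorem \ref{general} applies when the modulation is weak or fast. Its constants do not depend on the buffer sizes, the routing rule or the distance from critical load.

\begin{remark}
Theorems \ref{general} and \ref{main} give no closed formula for $\tilde\pi$. They do not assert that the type of the process is that of the process with averaged intensities. We do not know whether Theorem \ref{general} remains true when the modulation is neither weak nor fast.
\end{remark}

\end{document}
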